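# Two-way fixed effects weights from a single normal equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Chaisemartin and D'Haultfœuille (2020) showed that, under common trends, the expected coefficient of a two-way fixed effects regression combines cell-level treatment effects with weights of either sign. Existing proofs first solve for the coefficient with the Frisch–Waugh–Lovell theorem, and then remove the untreated outcomes from the resulting formula. This note obtains the full result from one normal equation, in which the untreated trend and the fitted fixed effects cancel together. No lemma or partitioned-regression theorem is needed. The argument also covers first differences, fuzzy designs, non-binary treatments, and covariates.

**Keywords:** two-way fixed effects, normal equations, heterogeneous treatment effects.

**JEL Codes:** C21, C23

## 1 Introduction

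Policy effects are often measured by regressing an outcome on a treatment and on group and period indicators. The main result of de Chaisemartin and D'Haultfœuille (2020, Theorem 1), hereafter dCDH, says what the treatment coefficient $\widehat\beta_{fe}$ measures when effects are heterogeneous. Let $\Delta_{g,t}$ be the average effect among the $N_{g,t}$ units of group $g$ at period $t$. Let $\varepsilon_{g,t}$ be the residual of the treatment $D_{g,t}$ on the indicators, and let $\boldsymbol D$ collect all the treatments. Under common trends, the theorem weights the effect of each treated cell in proportion to $N_{g,t}\varepsilon_{g,t}$. With its denominator cleared, it reads

$$
\sum_{(g,t):D_{g,t}=1}N_{g,t}\,\varepsilon_{g,t}\,E\big[\Delta_{g,t}-\widehat\beta_{fe}\,\big|\,\boldsymbol D\big]=0. \tag{1}
$$

This note proves the theorem by recognizing (1) as the conditional expectation of a normal equation. The regression's average residual in a cell is the sum of $D_{g,t}(\Delta_{g,t}-\widehat\beta_{fe})$, a group-plus-period term, and mean-zero noise. Both the residual and the group-plus-period term are orthogonal to $\varepsilon$, and (1) is what remains.

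The original proof combines the Frisch–Waugh–Lovell (FWL) theorem (Frisch and Waugh, 1933; Lovell, 1963) with a lemma on differences-in-differences. The simplest earlier proof I know, and the closest to this one, is that of Borusyak, Jaravel and Spiess (2024, Proposition 2). They write expected untreated outcomes as a unit effect plus a period effect, apply FWL, and then cancel those effects. Gardner (2022, Appendix A) argues similarly for population regressions. Both papers treat staggered adoption, but this part of their reasoning does not depend on it. The expositions of Jakiela (2021) and Halkiewicz (2026) also start from FWL, as does, to my recollection, the textbook of de Chaisemartin and D'Haultfœuille (2023).

Neither ingredient used here is new. The additive form of common trends appears in the papers just cited. Testing a fitted equation against a residualized regressor is the textbook way to verify the FWL formula (Angrist and Pischke, 2009, Section 3.1.2; see also Lovell, 2008). What I add is to substitute the potential outcomes *before* that test, so that the two stages of the earlier proofs become one. Those proofs are already short, so the saving is modest. Section 3.2 states exactly what it is.

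Section 2 gives the framework. Section 3 states the theorem, compares its proofs, and treats first differences. Section 4 covers more general designs. Appendix A contains all the proofs.

## 2 Set up

The framework is that of dCDH. There are $G$ groups and $T$ periods, and cell $(g,t)$ contains a non-random number $N_{g,t}$ of units. Unit $i$ of that cell has treatment $D_{i,g,t}\in\{0,1\}$, potential outcomes $Y_{i,g,t}(0)$ and $Y_{i,g,t}(1)$, and observed outcome $Y_{i,g,t}=Y_{i,g,t}(D_{i,g,t})$. Dropping the index $i$ denotes a cell average. Treatments and outcomes are random, and the averages $Y_{g,t}(d)$ are integrable. Write

$$
\Delta_{g,t}=Y_{g,t}(1)-Y_{g,t}(0),\qquad \boldsymbol D=(D_{g,t})_{g,t},\qquad N_1=\sum_{g,t}N_{g,t}D_{g,t}.
$$

**Assumption 1** (Balanced panel of groups). *No cell is empty.*

**Assumption 2** (Sharp design). *Every unit of cell $(g,t)$ has treatment $D_{g,t}$.*

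**Assumption 3** (Independent groups). *The histories $(Y_{g,t}(0),Y_{g,t}(1),D_{g,t})_{1\le t\le T}$ are independent across $g$.*

**Assumption 4** (Strong exogeneity). *Each change $Y_{g,t}(0)-Y_{g,t-1}(0)$, $t\ge2$, is mean independent of $(D_{g,1},\dots,D_{g,T})$.*

**Regression 1** (Fixed-effects regression). *Write the OLS fit of the outcome on group indicators, period indicators and the treatment as*

$$
Y_{i,g,t}=\widehat a_g+\widehat b_t+\widehat\beta_{fe}D_{g,t}+u_{i,g,t}, \tag{2}
$$

*and set $\beta_{fe}=E[\widehat\beta_{fe}]$.*

As in dCDH, the treatment regressor in each regression is assumed not to be collinear with the other regressors. The expectation $\beta_{fe}$ exists because $\boldsymbol D$ takes finitely many values, on each of which $\widehat\beta_{fe}$ is linear in the $Y_{g,t}$.

The proof of Theorem 1 uses only the normal equations that define least squares:

> **(O)** In every sample, an OLS residual is orthogonal to every linear combination of the regressors.

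## 3 Two-way fixed effects regressions

### 3.1 The decomposition

**Assumption 5** (Common trends). *For each $t\ge2$, all groups have the same value of $E[Y_{g,t}(0)-Y_{g,t-1}(0)]$.*

Let $\varepsilon_{g,t}$ be the residual from the unit-level regression of $D_{g,t}$ on group and period indicators. The weights of dCDH are

$$
w_{g,t}=\frac{N_1\,\varepsilon_{g,t}}{S},\qquad\text{where } S=\sum_{g,t}N_{g,t}\varepsilon_{g,t}D_{g,t}.
$$

They are well defined: $D_{g,t}-\varepsilon_{g,t}$ is a combination of the indicators, so (O) gives $S=\sum_{g,t}N_{g,t}\varepsilon_{g,t}^2$, which is positive by non-collinearity.

**Theorem 1** (dCDH, Theorem 1). *Under Assumptions 1–5,*

$$
E\big[\widehat\beta_{fe}\,\big|\,\boldsymbol D\big]=\sum_{(g,t):D_{g,t}=1}\frac{N_{g,t}}{N_1}\,w_{g,t}\,E[\Delta_{g,t}\mid\boldsymbol D],
$$

*and therefore*

$$
\beta_{fe}=E\Bigg[\sum_{(g,t):D_{g,t}=1}\frac{N_{g,t}}{N_1}\,w_{g,t}\,\Delta_{g,t}\Bigg].
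$$

The second equality is the theorem as dCDH state it. The first is the stronger version that they give in a footnote. Cell sizes are arbitrary, and the treatment may be random and may switch on and off.

To see the theorem in the form (1), take the example used by dCDH and, earlier, by Borusyak and Jaravel (2017). There are two groups, three periods, and one unit per cell. With groups as rows, the non-random treatment and its residual are

$$
\boldsymbol D=\begin{pmatrix}0&0&1\\0&1&1\end{pmatrix},\qquad
\boldsymbol\varepsilon=\frac16\begin{pmatrix}1&-2&1\\-1&2&-1\end{pmatrix}.
$$

Reading $6\boldsymbol\varepsilon$ on the treated cells, (1) becomes

$$
(E[\Delta_{1,3}]-\beta_{fe})+2\,(E[\Delta_{2,2}]-\beta_{fe})-(E[\Delta_{2,3}]-\beta_{fe})=0.
$$

Hence $\beta_{fe}=\tfrac12E[\Delta_{1,3}]+E[\Delta_{2,2}]-\tfrac12E[\Delta_{2,3}]$. Least squares balances the gaps between the cell effects and the common coefficient, and one gap enters that balance negatively.

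### 3.2 Comparison with earlier proofs

The earlier proofs begin with the FWL formula

$$
\widehat\beta_{fe}=\frac1S\sum_{g,t}N_{g,t}\varepsilon_{g,t}Y_{g,t}. \tag{3}
$$

The textbook verification of (3) uses (O) twice: once to remove the residual in (2), and once to remove the fitted fixed effects. After that, dCDH use (O) to insert a reference group and a reference period, apply their lemma to the resulting double differences, and use (O) to delete the reference terms. Borusyak, Jaravel and Spiess need only one use of (O) after (3), to delete the additive part of the untreated outcomes.

| Proof | Intermediate results | Uses of (O), with FWL written out |
|---|---|---|
| dCDH | FWL; difference-in-differences lemma | 4 |
| Borusyak, Jaravel and Spiess | FWL | 3 |
| Appendix A | None | 2 |

In every row, a group term and a period term handled together count as one use, and the identity $S=\sum N_{g,t}\varepsilon_{g,t}^2$ is not counted. To reach Theorem 1, each proof must also note that Assumptions 3–5 give common trends conditional on $\boldsymbol D$.

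The proof in Appendix A thus reaches the theorem with the same two cancellations that the earlier proofs spend on their starting formula. That formula is itself a consequence of the theorem.

**Proposition 1.** *Theorem 1, restricted to non-random data, implies (3) for every non-collinear binary sharp design and every array of cell outcomes.*

This is not a formal lower bound on the length of a proof. It does show that any proof of Theorem 1 also delivers this case of FWL.

### 3.3 The first-difference regression

**Regression 2** (First-difference regression). *Using the cells with $t\ge2$, weighted by $N_{g,t}$, regress $Y_{g,t}-Y_{g,t-1}$ on period indicators and $D_{g,t}-D_{g,t-1}$. Call the last coefficient $\widehat\beta_{fd}$.*

Let $\varepsilon_{fd,g,t}$ be the residual of $D_{g,t}-D_{g,t-1}$ on the period indicators, with the same cells and weights. Set

$$
v_{g,t}=N_{g,t}\varepsilon_{fd,g,t}-N_{g,t+1}\varepsilon_{fd,g,t+1},\qquad S_{fd}=\sum_{g,t}v_{g,t}D_{g,t},
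$$

where products dated $1$ or $T+1$ are read as zero.

**Theorem 2.** *Under Assumptions 1–5, $S_{fd}>0$ and*

$$
E\big[\widehat\beta_{fd}\,\big|\,\boldsymbol D\big]=\sum_{(g,t):D_{g,t}=1}\frac{v_{g,t}}{S_{fd}}\,E[\Delta_{g,t}\mid\boldsymbol D].
$$

The ratio $v_{g,t}/S_{fd}$ equals $(N_{g,t}/N_1)w_{fd,g,t}$ in the notation of dCDH, so taking expectations gives their Theorem 2.

## 4 Extensions

Now let the treatment take values in $\{0,\dots,\bar d\}$ and vary within cells. Let $X_{g,t}$ be a possibly empty vector of covariates, collected in $\boldsymbol X$. Let $\widehat\beta^X_{fe}$ be the coefficient on the cell average $D_{g,t}$ when $X_{g,t}$ is added to Regression 1, and let $\varepsilon^X_{g,t}$ be the residual of $D_{g,t}$ on the other regressors. Take $Y_{g,t}$, $Y_{g,t}(0)$, $X_{g,t}$ and $\widehat\beta^X_{fe}$ to be integrable.

**Theorem 3.** *Let Assumption 1 hold. Suppose there is a constant vector $\theta$ such that, for each $t\ge2$,*

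$$
E\big[Y_{g,t}(0)-Y_{g,t-1}(0)-(X_{g,t}-X_{g,t-1})'\theta\,\big|\,\boldsymbol D,\boldsymbol X\big]
$$

*is the same for all $g$. Then*

$$
E\big[\widehat\beta^X_{fe}\,\big|\,\boldsymbol D,\boldsymbol X\big]
=\frac{\sum_{g,t}N_{g,t}\,\varepsilon^X_{g,t}\,E[Y_{g,t}-Y_{g,t}(0)\mid\boldsymbol D,\boldsymbol X]}{\sum_{g,t}N_{g,t}\,\varepsilon^X_{g,t}\,D_{g,t}}.
$$

The difference $Y_{g,t}-Y_{g,t}(0)$ equals $D_{g,t}$ times the cell's average effect per unit of treatment received. Theorem 3 therefore gives the conditional forms of Theorems S1, S3 and S4 in the Web Appendix of dCDH, which concern fuzzy designs, ordered treatments and covariates respectively.

## 5 Conclusion

The decomposition of dCDH is one normal equation of the fixed effects regression, written in potential outcomes and averaged given the treatments. Common trends makes the systematic part of the untreated outcome a combination of group and period indicators. That part then drops out together with the fitted fixed effects, so there is no need to solve for the coefficient first.

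## A Proofs

### Proof of Theorem 1

In $E[Y_{g,t}(0)-Y_{g,t-1}(0)\mid\boldsymbol D]$, Assumption 3 removes the other groups' treatments from the conditioning, Assumption 4 removes the group's own, and Assumption 5 makes the result free of $g$. Adding up these changes over time,

$$
Y_{g,t}(0)=Y_{g,1}(0)+c_t+\eta_{g,t},\qquad E[\eta_{g,t}\mid\boldsymbol D]=0, \tag{4}
$$

with $c_t$ common to all groups. Assumption 2 gives $Y_{g,t}=Y_{g,t}(0)+D_{g,t}\Delta_{g,t}$, so the cell average of the residual in (2) is

$$
u_{g,t}=\big[Y_{g,1}(0)-\widehat a_g+c_t-\widehat b_t\big]+D_{g,t}\big(\Delta_{g,t}-\widehat\beta_{fe}\big)+\eta_{g,t}.
$$

Multiply by $N_{g,t}\varepsilon_{g,t}$ and sum over cells. The left side becomes $\sum_{i,g,t}\varepsilon_{g,t}u_{i,g,t}$, which is zero by (O) because $\varepsilon$ is a combination of the regressors in (2). The bracket contributes zero by (O) because it is a combination of group and period indicators. Hence

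$$
0=\sum_{g,t}N_{g,t}\varepsilon_{g,t}\Big[D_{g,t}\big(\Delta_{g,t}-\widehat\beta_{fe}\big)+\eta_{g,t}\Big].
$$

Since $\varepsilon$ is a function of $\boldsymbol D$, taking expectations given $\boldsymbol D$ removes $\eta$ and leaves (1). Dividing by $S$ gives the first claim, and iterated expectations give the second. $\square$

### Proof of Proposition 1

Fix a non-random design $d$, with residual $\varepsilon$ and denominator $S$. For an array $y$ of cell outcomes, let $B(y)$ be the coefficient on $d$ in Regression 1. It is linear in $y$.

Take $Y(0)=0$ and $Y(1)=y$, so that Assumptions 3–5 hold for any non-random design. With products taken cell by cell, Theorem 1 for the design $d$ gives

$$
B(dy)=\frac1S\sum_{g,t}N_{g,t}\varepsilon_{g,t}\,d_{g,t}\,y_{g,t}.
$$

Replacing $d$ by $1-d$ changes the sign of both the coefficient and the residual $\varepsilon$, and leaves $S=\sum N_{g,t}\varepsilon_{g,t}^2$ unchanged. Theorem 1 for the design $1-d$ therefore gives

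$$
B((1-d)y)=\frac1S\sum_{g,t}N_{g,t}\varepsilon_{g,t}\,(1-d_{g,t})\,y_{g,t}.
$$

The sum of the two displays is (3). $\square$

### Proof of Theorem 2

For any array $z$, collecting the coefficient of each $z_{g,t}$ gives

$$
\sum_{g}\sum_{t\ge2}N_{g,t}\varepsilon_{fd,g,t}(z_{g,t}-z_{g,t-1})=\sum_{g,t}v_{g,t}z_{g,t}. \tag{5}
$$

With $z=\boldsymbol D$, (O) and non-collinearity yield $S_{fd}=\sum_g\sum_{t\ge2}N_{g,t}\varepsilon_{fd,g,t}^2>0$.

Now take $z_{g,t}=D_{g,t}(\Delta_{g,t}-\widehat\beta_{fd})+\eta_{g,t}$. By (4) and Assumption 2, $Y_{g,t}-\widehat\beta_{fd}D_{g,t}=Y_{g,1}(0)+c_t+z_{g,t}$. The residual of Regression 2 is therefore $z_{g,t}-z_{g,t-1}$ plus a term depending only on $t$. By (O), both that residual and that term are orthogonal to $\varepsilon_{fd}$ under the weights $N_{g,t}$. So (5) gives $\sum_{g,t}v_{g,t}z_{g,t}=0$. Take expectations given $\boldsymbol D$ and divide by $S_{fd}$. $\square$

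### Proof of Theorem 3

Adding up the hypothesis over time gives

$$
Y_{g,t}(0)=\big[Y_{g,1}(0)-X_{g,1}'\theta+c_t+X_{g,t}'\theta\big]+\eta_{g,t},\qquad E[\eta_{g,t}\mid\boldsymbol D,\boldsymbol X]=0,
$$

with $c_t$ common to all groups. The bracket is a combination of the indicators and covariates. Up to another such combination, the regression's average residual in cell $(g,t)$ thus equals

$$
z_{g,t}=Y_{g,t}-Y_{g,t}(0)-\widehat\beta^X_{fe}D_{g,t}+\eta_{g,t}.
$$

By (O), both the residual and that combination are orthogonal to $\varepsilon^X$, so $\sum_{g,t}N_{g,t}\varepsilon^X_{g,t}z_{g,t}=0$. Take expectations given $(\boldsymbol D,\boldsymbol X)$, and divide by $\sum_{g,t}N_{g,t}\varepsilon^X_{g,t}D_{g,t}=\sum_{g,t}N_{g,t}(\varepsilon^X_{g,t})^2>0$. $\square$
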